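\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{rem}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\Tr}{Tr}

\title[Moment relations for two projections]{Classifying the finite moment relations between self-adjoint polynomials in two orthogonal projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $P,Q$ be arbitrary orthogonal projections in a tracial probability space. Demni and Hamdi expressed the moments of $P+Q$, $i(PQ-QP)$ and $P+QPQ$ through those of $PQP$. We find all pairs $(p,q)$ of self-adjoint polynomials such that each moment of $q(P,Q)$ is a universal function of $\tau(P)$, $\tau(Q)$ and finitely many moments of $p(P,Q)$. The answer depends on the trace and the determinant of $p$ in the generic two-dimensional representation. If the trace is constant, or the determinant is a polynomial of degree at most two in the trace, the list is explicit and its exceptional cases come from roots of unity. For every other $p$ we prove a rigidity theorem: unless both eigenvalues of $q$ are constant, its moments reduce to those of a polynomial in $p$ or, in a reducible case, to an alternating sum of such moments. In particular, we determine which moment expansions can be inverted by finite formulas. We also give a closed formula for all the coefficients in the expansion for $P+QPQ$.
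\end{abstract}

\maketitle

\section{Introduction}
Throughout, $P,Q$ are orthogonal projections in a $\star$-probability space $(\mathcal A,\tau)$ with $\tau$ tracial. Neither freeness nor general position is assumed. By Halmos' theorem (\cite{Hal}, see also \cite{BS}), a pair of projections decomposes into pieces of dimension at most two, parametrised by the spectrum of the angle operator $PQP$. The spectral distribution of a self-adjoint polynomial in $P,Q$ is therefore obtained from that of $PQP$ by push-forwards. This was used for random projections in \cite{HP} and for free ones in \cite{Aub}.

At the level of moments, Demni and Hamdi \cite{DH} related $P+Q$, $i(PQ-QP)$ and $P+QPQ$ to $PQP$. For the third polynomial they obtained recurrences for the coefficients, and doubted that a general closed formula exists. They also asked for classes of polynomials admitting explicit relations. We first give such a closed formula, and an explicit relation for every polynomial. This step is elementary and is an algebraic form of the two-dimensional reduction just recalled.

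Our main concern is the problem that this reduction leaves open: given \emph{any} two self-adjoint polynomials $p,q$, when can the moments of $q$ be computed from those of $p$? We write
\[
q\preceq p
\]
if for every $n$ there is $N$ such that $\tau(q^n)$ is a function of $\tau(P),\tau(Q),\tau(p),\dots,\tau(p^N)$, the same function for all $(\mathcal A,\tau,P,Q)$. The three theorems of \cite{DH} are instances of $q\preceq PQP$.

Theorems \ref{Conic} and \ref{Rigid} describe $\preceq$ completely. Consider the idempotents
\[
P_x=\begin{pmatrix}1&1\\0&0\end{pmatrix},\qquad Q_x=\begin{pmatrix}0&0\\x&1\end{pmatrix},
\]
and let $T_p,D_p\in\C[x]$ be the trace and the determinant of $p(P_x,Q_x)$. The roots $\lambda_1,\lambda_2$ of $w^2-T_pw+D_p$ are algebraic functions of $x$, which we call the \emph{eigenvalues} of $p$. We say that $p$ is \emph{conic} if $T_p$ is constant or if $D_p$ is a polynomial of degree at most two in $T_p$. The three polynomials of \cite{DH} are conic, while $PQP+QPQ$ is not.

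For conic $p$ with $T_p$ nonconstant, $q\preceq p$ amounts to $T_q,D_q\in\C[T_p]$, apart from resonant cases which we also solve. For non-conic $p$ there are far fewer relations. Suppose for instance that $T_p^2-4D_p$ is not a square and that $T_q,D_q$ are not both constant. Then $q\preceq p$ holds only when $q$ has the same eigenvalues as $g(p)$ for some polynomial $g$. Our definition uses finitely many moments at a time. We do not address what can be recovered from the whole spectral distribution of $p$.

The closest inverse results known to us concern linear expressions. The characteristic polynomial of the full pencil is a complete unitary invariant of a pair of projection matrices \cite{HY}, and the recovery of the laws of two free operators with two atoms from a Brown measure is treated in \cite{Zho}. Our method is different. As in work on the polynomial moment problem \cite{PM}, it uses expansions and monodromy at infinity, but the group that arises here is infinite. The main tool, Lemma \ref{Key}, says that a sequence satisfying two independent difference equations is trivial in a suitable sense. It is similar in spirit to the theorems of \cite{SS}, which we do not use.

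Section 2 contains the explicit expansions and translates $\preceq$ into an inclusion of spaces of polynomials. Sections 3 and 4 treat conic and non-conic polynomials respectively. In Section 5 we return to the angle operator and to the identities satisfied by Kato's dual pair.

\section{Relating the moments of any polynomial to those of $PQP$}
For $h\in\C[w]$ set
\[
L_ph:=\Tr h(p(P_x,Q_x))=h(\lambda_1)+h(\lambda_2),\qquad V_p:=L_p(\C[w])\subset\C[x].
\]
For a noncommutative polynomial $r$, put
\[
\ell(r):=r(0,0)+[r(1,0)-r(0,0)]\,\tau(P)+[r(0,1)-r(0,0)]\,\tau(Q).
\]
We denote by $[x^k]f$ the coefficient of $x^k$ in $f$.

\begin{pro}\label{Direct}
For every polynomial $p$ and every $h\in\C[w]$,
\begin{equation}\label{Exp}
\tau[h(p)]=\ell(h(p))+\sum_{k\ge1}\big([x^k]L_ph\big)\,\tau[(PQP)^k].
\end{equation}
Moreover, for $n\geq1$,
\[
L_pw^n=\sum_{0\le j\le n/2}\frac n{n-j}\binom{n-j}j(-D_p)^jT_p^{n-2j}.
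\]
\end{pro}
\begin{proof}
By linearity it is enough to prove \eqref{Exp} with $h(p)$ replaced by a word and $L_ph$ by the trace of this word at $(P_x,Q_x)$. Under a trace, a word reduces to ${\bf 1}$, $P$, $Q$ or $(PQ)^k$ with $k\ge1$. The corresponding matrix traces are $2,1,1,x^k$, and the formula holds in each case. The second assertion is Waring's formula for $\lambda_1^n+\lambda_2^n$.
\end{proof}

For $P+Q-{\bf 1}$ and $i(PQ-QP)$, the pairs $(T_p,D_p)$ are $(0,-x)$ and $(0,-x(1-x))$. This gives Theorems 1 and 2 of \cite{DH}. The recurrences in their Theorem 3 are solved as follows.

\begin{teo}\label{Closed}
For $n\ge2$, we have $\tau[(P+QPQ)^n]=\tau(P)+\sum_{k=2}^nf(n,k)\tau[(PQP)^k]$, where
\[
f(n,k)=\delta_{n,k}+\sum_{r=1}^{\lfloor k/2\rfloor}\frac nr\binom{k-r-1}{r-1}\binom{n-k+r-1}{r-1}.
\]
\end{teo}
\begin{proof}
Here $p(P_x,Q_x)=\left(\begin{smallmatrix}1&1\\x^2&x\end{smallmatrix}\right)$. The trace of its $n$-th power is a sum over the maps $\mathbb Z/n\to\{1,2\}$. The two constant maps contribute $1+x^n$. Any other map, taking the value $2$ at $j$ sites which form $r$ cyclic runs, contributes $x^{j+r}$. Such a map with one marked run of $2$'s is given by the starting site of this run and by compositions of $j$ and $n-j$ into $r$ parts. There are thus $\frac nr\binom{j-1}{r-1}\binom{n-j-1}{r-1}$ such maps. Put $j=k-r$ and apply \eqref{Exp}.
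\end{proof}

\begin{rem}
In particular $f(n,5)=n(n-3)+\delta_{n,5}$, which corrects the expression given in a remark of \cite{DH}.
\end{rem}

\begin{pro}\label{Incl}
For self-adjoint $p,q$, we have $q\preceq p$ if and only if $V_q\subset V_p$. In that case every moment of $q$ is a universal linear combination of $1,\tau(P),\tau(Q)$ and finitely many moments of $p$.
\end{pro}
\begin{proof}
If $L_qw^n=L_ph$, then \eqref{Exp} gives
\begin{equation}\label{Lin}
\tau(q^n)=\tau[h(p)]+\ell(q^n-h(p)).
\end{equation}
Conversely, for $x\in[0,1]$ take rank one orthogonal projections in $\C^2$ with $\Tr(PQ)=x$. Words in them have the same traces as words in $P_x,Q_x$. In particular $L_pw^j$ and $L_qw^n$ are real polynomials.

Suppose that $L_qw^n\notin V_p$ and fix $N$. There is a finitely supported real measure on $[0,1]$ annihilating $L_pw^j$ for $0\le j\le N$, but not $L_qw^n$. Its positive and negative parts have the same mass, which we normalise to one. Use them as weights on direct sums of the above pairs. We get two tracial spaces with $\tau(P)=\tau(Q)=1/2$, the same first $N$ moments of $p$, and different values of $\tau(q^n)$.
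\end{proof}

\section{Relating moments to those of a conic polynomial}
Suppose that $T_p$ is nonconstant and $D_p=\alpha T_p^2+\beta T_p+\delta$. Let $a,b$ be the roots of $w^2-w+\alpha$. We call $p$ \emph{resonant} if $a^n+b^n=0$ for some $n\geq 1$, and we then denote by $m$ the least such $n$. In that case $a/b$ has order $2m$, and $a^n+b^n=0$ exactly when $n$ is an odd multiple of $m$.

If $\alpha\ne1/4$, which holds in the resonant case, define $c$, $t$ and the constant $\kappa$ by
\[
c=\frac\beta{1-4\alpha},\qquad t=T_p-2c,\qquad D_p-cT_p+c^2=\alpha t^2+(1-4\alpha)\kappa .
\]
Let $C_n$ be the Chebyshev--Dickson polynomials, given by $C_n(u+v;uv)=u^n+v^n$. After the substitution $t=s+\kappa/s$, the eigenvalues of $p-c$ are $as+b\kappa/s$ and $bs+a\kappa/s$, as one checks on their sum and product. Hence
\begin{equation}\label{Diag}
L_p\big[C_n(w-c;\alpha\kappa)\big]=(a^n+b^n)\,C_n(t;\kappa).
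\end{equation}
This is the classical action of the Askey--Wilson averaging operator on Chebyshev polynomials. See \cite{Mag} for the role of conics in that theory.

\begin{teo}\label{Conic}
Let $p,q$ be self-adjoint, with $p$ conic.
\begin{enumerate}
\item If $T_p$ is constant, then $q\preceq p$ if and only if $T_q,D_q\in\C[D_p]$.
\item If $T_p$ is nonconstant and $p$ is not resonant, then $q\preceq p$ if and only if $T_q,D_q\in\C[T_p]$.
\item Let $p$ be resonant, let $\omega=e^{i\pi/m}$, and let $r$ be the largest power of two dividing $2m$. Then $q\preceq p$ if and only if $T_q,D_q\in\C[t]$ and one of the following holds:
\begin{enumerate}
\item $T_q,D_q\in\C[C_r(t;\kappa)]$;
\item for $t=s+\kappa/s$, the eigenvalues of $q$ are $g(s)$ and $g(\omega^js)$, where $g$ is a Laurent polynomial and $j$ is odd.
\end{enumerate}
\end{enumerate}
\end{teo}
\begin{proof}
The algebra generated by $V_q$ is $\C[T_q,D_q]$. In case (1), $L_p$ annihilates the odd powers of $w-T_p/2$ and maps its $2j$-th power to $2(T_p^2/4-D_p)^j$. So $V_p=\C[D_p]$. In case (2), $L_pw^n$ is a polynomial in $T_p$ with leading term $(a^n+b^n)T_p^n$. So $V_p=\C[T_p]$.

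In case (3), \eqref{Diag} shows that $V_p$ consists of those $f\in\C[t]$ which, as functions of $s$, satisfy $\sum_{j=0}^{2m-1}(-1)^jf(\omega^js)=0$. Assume that $T_q,D_q\in\C[t]$ and write $\chi(w,s)=w^2-T_qw+D_q$. By Newton's identities, $V_q\subset V_p$ is equivalent to
\[
\prod_{j\ \mathrm{even}}\chi(w,\omega^js)=\prod_{j\ \mathrm{odd}}\chi(w,\omega^js),\qquad 0\le j<2m.
\]
Expanding in the basis $C_n(t;\kappa)$, we see that (a) means that $\chi$ is invariant under $s\mapsto\omega^{2m/r}s$. Since $2m/r$ is odd, (a) implies the product identity. So does (b).

Conversely, assume the identity. Every odd power of $\omega$ generates a group containing $\omega^{2m/r}$. If $\chi$ is irreducible over $\C(s)$, then $\chi(w,s)=\chi(w,\omega^js)$ for an odd $j$, and (a) follows. Otherwise its roots $\mu_1,\mu_2$ are Laurent polynomials, by integrality, and each $\mu_i(s)$ equals some $\mu_{i'}(\omega^js)$ with $j$ odd. If $i'\ne i$ for some $i$, we get (b). If not, both roots are invariant under $s\mapsto\omega^{2m/r}s$, and we get (a).
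\end{proof}

\begin{rem}
For $p=P+QPQ$ we have $T_p=1+x$ and $D_p=x(1-x)$, so that $a,b=(1\pm\sqrt5)/2$. Identity \eqref{Diag} becomes
\[
L_p[C_n(5w-3;1)]=(a^n+b^n)\,C_n(5x-1;-1).
\]
In these bases the array $f(n,k)$ is therefore diagonal, and its entries are the Lucas numbers found in \cite{DH}.
\end{rem}

\section{All the other polynomials}
\begin{teo}\label{Rigid}
Let $p,q$ be self-adjoint, with eigenvalues $\lambda_1,\lambda_2$ and $\mu_1,\mu_2$. Assume that $p$ is not conic and that $T_q,D_q$ are not both constant. Then $q\preceq p$ if and only if, for a suitable labelling, there are $l\ge0$ and $g_0,\dots,g_{2l}\in\C[w]$ such that
\begin{equation}\label{Chain}
\mu_1=g_0(\lambda_1),\qquad g_j(\lambda_2)=g_{j+1}(\lambda_1)\quad(0\le j<2l),\qquad g_{2l}(\lambda_2)=\mu_2 .
\end{equation}
In that case \eqref{Lin} holds with $h=\sum_j(-1)^jg_j^n$. Unless $\lambda_1,\lambda_2$ are polynomials in $x$ of different degrees, one may take $l=0$, that is, $q$ has the eigenvalues of $g_0(p)$.
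\end{teo}

If $T_q,D_q$ are both constant, then $V_q=\C$ and $q\preceq p$ for every $p$. Thus Theorems \ref{Conic} and \ref{Rigid} cover all pairs.

\begin{rem}
Chains with $l>0$ do occur. The element $X=(P+Q-{\bf 1})^2$ is represented by the scalar matrix $x$. For $p=XP+X^2({\bf 1}-P)$ and $q=XP+X^8({\bf 1}-P)$ we obtain $\tau(q^n)=\tau(p^n)-\tau(p^{2n})+\tau(p^{4n})$.
\end{rem}

The sufficiency of \eqref{Chain} is a telescoping sum. For the necessity we need some preparation on formal series.

\subsection{Formal substitutions}
Let $K=\C((1/z))$, with its degree in $z$ and the ultrametric absolute value $|f|=2^{\deg f}$. A \emph{substitution} is a series of degree one, and its \emph{multiplier} is its leading coefficient. Substitutions form a group under composition, which acts on $K$ by the isometries $f\mapsto f\circ\psi$. Products and powers of substitutions always refer to composition. A substitution $\gamma$ is \emph{parabolic} if its multiplier is $1$. If moreover $\gamma\ne z$, set $k(\gamma)=1-\deg(\gamma-z)\ge1$.

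We use the following standard facts (see \cite[Chapter I]{IY} for formal diffeomorphisms). In (F1) and (F2), $\gamma\neq z$ is parabolic and $k=k(\gamma)$.
\begin{itemize}
\item[(F1)] For $f\notin\C$, $\deg(f\circ\gamma-f)=\deg f'+1-k$. The leading term of $\gamma-z$ is multiplied by $j$ when $\gamma$ is replaced by $\gamma^j$, and by $a^{-k}$ when $\gamma$ is replaced by $\phi^{-1}\gamma\phi$, where $\phi$ has multiplier $a$. In particular the parabolic group is torsion free and acts freely on $K\setminus\C$. A nontrivial commutator of two parabolic substitutions has a larger value of $k$ than each of them.
\item[(F2)] The logarithm of the operator $f\mapsto f\circ\gamma$ is a derivation $v\,d/dz$, with $\deg v=1-k$.
\item[(F3)] If $\deg\lambda=e>0$, then $\lambda$ has an $e$-th root which is a substitution. Hence the stabiliser of $\lambda$ is cyclic of order $e$, with fixed field $\C((1/\lambda))$.
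\end{itemize}

A sequence in $K$ is \emph{elementary} if it has the form
\[
[S]_n=\sum_\nu S(\nu)\nu^n,\qquad n\ge0,
\]
where $S:K\setminus\C\to\C$ has finite support. By Vandermonde inversion, $S(\nu)\nu^n$ is a $K$-linear combination of $[S]_n,[S]_{n+1},\dots$, with finitely many coefficients independent of $n$. Therefore:
\begin{itemize}
\item[(F4)] The sequence $[S]$ determines $S$. If $\deg[S]_n\le \theta n+O(1)$, then $S$ is supported in degrees at most $\theta$.
\end{itemize}
The same inversion applied to $[S]_n'/n$ shows that the derivatives $[S]_n'$ already determine $S$.

The first lemma is a simple case of the non-archimedean Runge theorem. A \emph{disc} is a set $\{f:\deg(f-\nu)\le j\}$.

\begin{lem}\label{Runge}
Let $W\subset K$ be a finite disjoint union of discs, and let $Z$ be the union of some of them. There are $\pi_j\in K[w]$ such that $\pi_j\to1_Z$ uniformly on $W$ and $\partial_w\pi_j\to0$ at each point of $W$.
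\end{lem}
\begin{proof}
It suffices to find $\pi_0$ with $|\pi_0-1_Z|\le1/2$ on $W$. Indeed, the iteration $\pi_{j+1}=3\pi_j^2-2\pi_j^3$ at least squares the error, and it multiplies the derivative by $6\pi_j(1-\pi_j)$.

We argue by induction on the number of discs, the case of one disc being trivial. If there are several, an affine change of variable gives $\{0,1\}\subset W\subset\C[[1/z]]$. Each disc then has radius less than one, so the constant term of a series is constant on each disc. Its values split $W$ into at least two smaller unions $W_i$. Lagrange interpolation at these values approximates $1_{W_i}$ within $1/2$ on $W$, and the iteration then approximates it arbitrarily well. By induction, choose polynomials approximating $1_Z$ on each $W_i$. They are bounded on $W$. Multiply them by sufficiently good approximations of the $1_{W_i}$ and sum.
\end{proof}

For a sequence $H=(H_n)_{n\ge0}$ in $K$, let $\Lambda(H)$ be the group of substitutions $\psi$ such that $H\circ\psi-H$ is elementary.

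\begin{lem}\label{Key}
Suppose that $\Lambda(H)$ contains either
\begin{enumerate}
\item a finitely generated non-cyclic group of parabolic substitutions, or
\item a parabolic $\gamma\ne z$ and a substitution $\psi$ whose multiplier is not a root of unity.
\end{enumerate}
Then $H_n=[S]_n+c_n$ for some $S$ and some constants $c_n\in\C$.
\end{lem}
\begin{proof}
Suppose first that the group in (1) is abelian. It then contains $\langle\gamma,\psi\rangle\simeq\mathbb Z^2$. By (F1) and (F4), the elementary sequences form a free module over $\C[\gamma^{\pm1},\psi^{\pm1}]$. The elements $E=(\gamma-1)H$ and $\tilde E=(\psi-1)H$ of this module satisfy $(\psi-1)E=(\gamma-1)\tilde E$. By unique factorisation, $E=(\gamma-1)[S]$ for some $S$. Each $H_n-[S]_n$ is then fixed by $\gamma$, hence constant.

If the group in (1) is not abelian, choose in it a nontrivial commutator $\gamma$ and an element $\psi$ with $k(\psi)<k(\gamma)$. We treat this case together with (2). Put $k=k(\gamma)$ and
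\[
\Delta(\nu)=\{f:\deg(f-\nu)\le\deg\nu'+1-k\},\qquad \nu\in K\setminus\C.
\]
Every $f\in\Delta(\nu)$ has $\deg f'=\deg\nu'$, so these discs partition $K\setminus\C$. Substitutions permute them, and $\gamma$ preserves each of them by (F1). No power $\psi^M$, $M\ne0$, preserves any of them. This follows from (F1) in case (1), and from $\deg(\nu\circ\psi^M-\nu)=\deg\nu'+1$ in case (2).

To a sequence $G$ attach the $K$-linear form on $K[w]$ defined by $\Phi_G(w^n)=G_n'$. Write $(\gamma-1)H=[S_0]$, and let $Z$ be the union of the discs $\Delta(\nu)$ meeting the support of $S_0$. By (F2),
\[
vH_n'=\sum_{j\ge0}\frac{(-1)^j}{j+1}(\gamma-1)^j[S_0]_n .
\]
Thus, for $g\in K[w]$, $v\Phi_H(g)$ is a limit of complex linear combinations of values of $g$ on $Z$. The ultrametric inequality gives the first of the bounds
\begin{equation}\label{Bounds}
|\Phi_H(g)|\le|v|^{-1}\sup_Z|g|,\qquad |\Phi_{H\circ\psi^M}(g)|\le|v|^{-1}\sup_{Z\circ\psi^M}|g| .
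\end{equation}
For the second, apply the first to the polynomial obtained by composing the coefficients of $g$ with $\psi^{-M}$, and use the chain rule.

Choose $M$ such that $Z\circ\psi^M$ is disjoint from $Z$, and write $H-H\circ\psi^M=[R]$. Then
\[
\Phi_H(g)-\Phi_{H\circ\psi^M}(g)=\sum_\nu R(\nu)\,\nu'\,(\partial_wg)(\nu).
\]
Apply Lemma \ref{Runge} to a finite union $W$ of our discs containing $Z$, $Z\circ\psi^M$ and the support of $R$. Take $g=\pi_jw^n$ and let $j\to\infty$. By \eqref{Bounds} we obtain $H_n'=\sum_{\nu\in Z}R(\nu)(\nu^n)'$, which proves the lemma.
\end{proof}

\subsection{Reductions}
From now on $p,q$ are as in Theorem \ref{Rigid}, $q\preceq p$, and $T=T_p$, $D=D_p$. We use the polynomial form of L\"uroth's theorem \cite[Section 1.2]{Sch}: a field between $\C$ and $\C(x)$ which contains a nonconstant polynomial equals $\C(y)$ for a polynomial $y$. Moreover $\C(y)\cap\C[x]=\C[y]$.

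Applied to $\C(T,D)$, this gives $V_q\subset V_p\subset\C[y]$. Taking $y$ as the variable, we may assume that
\begin{equation}\label{Prim}
\C(T,D)=\C(x).
\end{equation}
The rest of the proof is purely algebraic. Put $x=z^2$, so that all four eigenvalues lie in $K$. Let $e_i=\deg\lambda_i$, with $e_1\ge e_2$. We have $e_1\ge3$, since otherwise $\deg_xT\le1$ and $\deg_xD\le2$, and $p$ would be conic. Let $\rho_1$ generate the stabiliser of $\lambda_1$, and let $K_1=\C((1/\lambda_1))$. By Proposition \ref{Incl} there are polynomials $h_n$ with
\begin{equation}\label{Main}
h_n(\lambda_1)+h_n(\lambda_2)=\mu_1^n+\mu_2^n,\qquad n\ge0 .
\end{equation}
At least one of the $\mu_i$ has positive degree.

\subsection{Eigenvalues of equal degrees}
Assume that $e_1=e_2$. By (F3), $\lambda_2=\lambda_1\circ\phi$ for a substitution $\phi$. Then $\rho_2=\phi^{-1}\rho_1\phi$ generates the stabiliser of $\lambda_2$, and
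\[
\gamma:=\rho_2^{-1}\rho_1
\]
is parabolic. By \eqref{Prim}, a substitution fixing $\lambda_1$ and $\lambda_2$ is $\pm z$. Since $e_1\ge3$, it follows that $\gamma\ne z$. One configuration needs a separate computation.

\begin{lem}\label{Exc}
If $\rho_1^2=\rho_2^2$, then $\phi^{-1}\gamma\phi\ne\gamma^{\pm1}$.
\end{lem}
\begin{proof}
The hypothesis forces $\rho_1^2=\rho_2^2=-z$ and $e_1=4$. So $\rho_1,\rho_2,\phi$ commute with $-z$ and induce substitutions in $x$. In this proof we work in $\C((1/x))$. There the $\lambda_i$ have degree two, the $\rho_i$ are involutions, and $\rho_1\gamma\rho_1=\gamma^{-1}$.

Suppose that the conclusion fails. Replacing $\phi$ by $\rho_1\phi$ if necessary, we may assume that $\phi$ commutes with $\gamma$. Let $k=k(\gamma)$ and let $v\,d/dx$ be as in (F2). The form $dx/v$ is preserved by $\phi$ and changes sign under $\rho_1$. Its residue therefore vanishes, and it has a primitive $y$ of degree $k$ with $y\circ\rho_1=-y$ and $y\circ\phi=y+c$, $c\in\C$. After rescaling $y$, there is a monic Laurent series $Y$ of degree $k$ such that
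\begin{equation}\label{Y}
Y(\lambda_1)=y^2,\qquad Y(\lambda_2)=(y+c)^2 .
\end{equation}
If $k=1$, then $y$ and $Y$ are invertible under composition. The substitution sending $y$ to $-y-c$ exchanges $\lambda_1$ and $\lambda_2$. It thus fixes $T$ and $D$, although its multiplier is $-1$. This contradicts \eqref{Prim}.

Let $k>1$, and write $\lambda_1=ax^2+\sum_{j\le1}a_jx^j$ and $\lambda_2=bx^2+\sum_{j\le1}b_jx^j$. Then $\rho_1=-x-a_1/a+O(1/x)$, and similarly for $\rho_2$. Hence $a_1/a=b_1/b$, and a translation of $x$ gives $a_1=b_1=0$. Now $T$ is even, $b_{-1}=-a_{-1}$, and the odd part of $D$ is $(b-a)a_{-1}x$. By \eqref{Prim}, $a\ne b$ and $a_{-1}\ne0$. Also $a\ne-b$, since otherwise $T$ is constant and $\C(T,D)=\C(D)\ne\C(x)$. From
\[
\rho_1=-x-\frac{a_{-1}}{a}x^{-2}+\cdots,\qquad \rho_2=-x+\frac{a_{-1}}{b}x^{-2}+\cdots
\]
we get $k=3$. Then \eqref{Y} gives $a^3=b^3$, that is, $a^2+ab+b^2=0$. Adding a common constant to the $\lambda_i$ and rescaling $x$, we reach
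\[
T=x^2+t_0,\qquad T^2-D=\epsilon x+\epsilon_0,\qquad \epsilon\ne0 .
\]
Write $Y=w^3+y_2w^2+y_1w+\cdots$. Then
\[
\frac{Y(\lambda_1)-Y(\lambda_2)}{\lambda_1-\lambda_2}=T^2-D+y_2T+y_1+O(x^{-4}).
\]
By \eqref{Y} the left side has degree at most one. So $y_2=0$, and the quotient is $\epsilon x+\epsilon_1+O(x^{-4})$ for a constant $\epsilon_1$. Again by \eqref{Y},
\[
(Y(\lambda_1)-Y(\lambda_2))^2=2c^2(Y(\lambda_1)+Y(\lambda_2))-c^4.
\]
Since $(\lambda_1-\lambda_2)^2=4(T^2-D)-3T^2$ and $\lambda_1^3+\lambda_2^3=-2T^3+3T(T^2-D)$, this reads
\[
(\epsilon x+\epsilon_1)^2(4\epsilon x+4\epsilon_0-3T^2)=2c^2(-2T^3+3\epsilon xT)+O(x^2).
\]
The coefficients of $x^6$, $x^5$ and $x^3$ give in turn $3\epsilon^2=4c^2$, $\epsilon_1=0$ and $4\epsilon^2=6c^2$. This contradicts $\epsilon\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Rigid} when $e_1=e_2$]
If some $\mu_i$ is constant, subtract $\mu_i^n/2$ from $h_n$. Then $H_n=h_n(\lambda_1)$ satisfies $H+H\circ\phi=[S]$, where $S\ne0$ counts the nonconstant $\mu_i$ with multiplicity. Hence $\Lambda(H)$ contains $\rho_1$ and $\phi^2$ and is normalised by $\phi$. In particular it contains $\rho_2$, $\gamma$ and $\tilde\gamma:=\phi^{-1}\gamma\phi$.

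We check that Lemma \ref{Key} applies. Suppose that $\rho_1^2\ne\rho_2^2$. The parabolic subgroup of $\langle\rho_1,\rho_2\rangle$ has finite index, so it is finitely generated. If it were cyclic, $\rho_1^2$ would commute with $\gamma$, hence with $\rho_2$. Then $\rho_2^{-2}\rho_1^2$ would be a nontrivial parabolic substitution of finite order, which is impossible. So hypothesis (1) holds.

Suppose that $\rho_1^2=\rho_2^2$. If $\langle\gamma,\tilde\gamma\rangle$ is not cyclic, (1) holds again. Otherwise $\gamma=\theta^i$ and $\tilde\gamma=\theta^j$ with $\theta$ parabolic, and $j\ne\pm i$ by Lemma \ref{Exc}. By (F1), the multiplier $a$ of $\phi$ satisfies $a^{-k(\gamma)}=j/i$. So (2) holds with $\psi=\phi^2$.

Thus $H_n=[S_1]_n+c_n$. Let $S_2$ be the image of $S_1$ under $\nu\mapsto\nu\circ\phi$. Differentiation shows that $S_1+S_2=S$, and then $c_n=0$. Each $S_i$ is $\rho_i$-invariant by (F4).

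No nonempty finite subset of $K\setminus\C$ is invariant under both $\rho_1$ and $\rho_2$, because $\gamma$ has infinite orbits. So the supports of $S_1$ and $S_2$ are distinct. They have the same cardinality and agree outside $\{\mu_1,\mu_2\}$. It follows that $\mu_1,\mu_2$ are distinct and nonconstant and that, after relabelling,
\[
S_1(\mu_1)=S_2(\mu_2)=1,\qquad S_1(\mu_2)=S_2(\mu_1)=0,\qquad S_2=-S_1\ \text{elsewhere}.
\]
Put $A_i=\{S_i=1\}$ and $B_i=A_i\setminus\{\mu_i\}$. Then $A_2=A_1\circ\phi$, $B_1=\{S_2=-1\}$ and $B_2=\{S_1=-1\}$. Therefore
\begin{equation}\label{AB}
B_1\circ\rho_2^{-j}\rho_1^j\subset A_1\quad(j\in\mathbb Z),\qquad B_2\circ\gamma^{-1}\subset A_2 .
\end{equation}

We claim that $B_1$ is empty. Fix a total order on the additive group $\C$, and order $K$ by the sign of the leading coefficient. Parabolic substitutions preserve this order. Assume that $B_1\ne\emptyset$.

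If $\rho_1^2\ne\rho_2^2$, the parabolic substitutions $\rho_2^{-j}\rho_1^j$, $j=0,1,2$, are distinct. They send $\min B_1$ to three distinct points. But $|A_1|=|B_1|+1$, so an increasing map $B_1\to A_1$ sends $\min B_1$ to one of the two smallest points of $A_1$. This is a contradiction.

If $\rho_1^2=\rho_2^2$, note that by \eqref{AB} the forward $\gamma$-orbit of a point of $B_1$ stays in $A_1$ until it reaches $\mu_1$. So $A_1$ is a segment of a $\gamma$-orbit, with at least two points. Likewise $A_2$ is a segment of a $\gamma$-orbit. Since $A_2=A_1\circ\phi$, it is also a segment of a $\tilde\gamma$-orbit. Orbits are monotone, so one of $\gamma^{\pm1}$ and one of $\tilde\gamma^{\pm1}$ send $\min A_2$ to the next point of $A_2$. Freeness of the action gives $\tilde\gamma=\gamma^{\pm1}$, contradicting Lemma \ref{Exc}.

Hence $B_1$ is empty, and so is $B_2$. For $u\ne0,\pm1$, the set $\{S_1=u\}=\{S_2=-u\}$ is invariant under $\rho_1$ and $\rho_2$, hence empty. We conclude that $h_n(\lambda_i)=\mu_i^n$, and \eqref{Chain} holds with $l=0$ and $g_0=h_1$.
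\end{proof}

\subsection{Eigenvalues of different degrees}
Assume that $e_1>e_2$. Then $z\mapsto-z$ cannot exchange the $\lambda_i$, so they lie in $\C((1/x))$. We write $e_i=2d_i$.

If the $\lambda_i$ are not polynomials, $\F=\C(x,\lambda_1)$ is a quadratic extension of $\C(x)$, whose involution $\sigma$ exchanges them. It has two places above $x=\infty$. They are given by the inclusion $\F\subset\C((1/x))$ and by its composition with $\sigma$.

\begin{proof}[Proof of Theorem \ref{Rigid} when $e_1>e_2>0$]
Choose square roots $u_i\in K$ of $\lambda_i$, and let $\eta(u_1)^\dagger=\eta(u_2)$ for $\eta\in\C((1/w))$. The map $\dagger$ is an injective field homomorphism, defined on the fixed field of $\rho_1^2$. It multiplies degrees by $e_2/e_1$.

Consider more generally an identity
\[
h_n(\lambda_1)+h_n(\lambda_2)=\pm\nu_1^n\pm\nu_2^n,\qquad h_n\in\C((1/w)),
\]
whose two terms on the right do not cancel, with $M=\max_i\deg\nu_i>0$. Comparing degrees gives $\deg h_n(\lambda_2)\le Mne_2/e_1$. Subtract the identity from its image under $\rho_1$ and use (F4). We find that $\rho_1$ permutes the $\nu_i$ of degree $M$ and fixes the sum of the corresponding terms. These $\nu_i$ are thus fixed by $\rho_1^2$, and that sum equals $\tilde h_n(\lambda_1)$ for a Laurent series $\tilde h_n$. Replacing $h_n$ by $h_n-\tilde h_n$ replaces each such term $\pm\nu_i^n$ by $\mp(\nu_i^\dagger)^n$.

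Start from \eqref{Main} and repeat this step. The integer $M$ decreases and stays positive, so the two terms must eventually cancel. Since $\dagger$ is injective, after relabelling $\mu_2$ is the image of $\mu_1$ under an odd number $2l+1$ of applications of $\dagger$. In each of the first $2l+1$ steps there is a single term of top degree, which therefore lies in $K_1$.

This proves \eqref{Chain} with Laurent series $g_0,\dots,g_{2l}$ of strictly decreasing degrees. The map $h\mapsto h(\lambda_1)+h(\lambda_2)$ is injective on $\C((1/w))$, as one sees on leading terms. So the polynomials in \eqref{Main} are
\[
h_n=\sum_{j=0}^{2l}(-1)^jg_j^n .
\]
If $l=0$, then $g_0=h_1$ is a polynomial and we are done.

Let $l\ge1$. By Vandermonde inversion, every $\C(w)$-automorphism of an algebraic closure of $\C((1/w))$ permutes the $g_j$ and preserves the parity of $j$. Hence $g_+=\sum_{j\ \mathrm{even}}g_j$ and $g_-=\sum_{j\ \mathrm{odd}}g_j$ are rational functions. By \eqref{Chain},
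\[
\mu_1=g_+(\lambda_1)-g_-(\lambda_2),\qquad \mu_2=g_+(\lambda_2)-g_-(\lambda_1).
\]
Suppose that the $\lambda_i$ are not polynomials. Then $\mu_1\in\F$ and $\sigma\mu_1=\mu_2$. The poles of $\lambda_1$ are the two places at infinity, with orders $d_1$ and $d_2$. At these places $\mu_1$ expands as $g_0(\lambda_1)$ and $g_{2l}(\lambda_1)$ respectively. Its characteristic polynomial in the extension $\F/\C(\lambda_1)$ is therefore
\[
(w-g_0(\lambda_1))^{d_1}(w-g_{2l}(\lambda_1))^{d_2}.
\]
This must be a power of the minimal polynomial, which is impossible since $g_0\ne g_{2l}$ and $d_1\ne d_2$.

So $\lambda_1,\lambda_2\in\C[x]$. Then $\mu_1$ is rational and integral over $\C[x]$, hence a polynomial. If $g$ is a Laurent series and $g(\lambda_1)\in\C[x]$, then $g$ is a polynomial: removing its polynomial part leaves an element of $\C[x]$ of negative degree. Applying this remark along \eqref{Chain} shows that all the $g_j$ are polynomials.
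\end{proof}

\begin{proof}[Proof of Theorem \ref{Rigid} when $e_2\le0$]
Let $c$ be the constant term of $\lambda_2$. The polynomial
\[
(\lambda_1-c)(\lambda_2-c)=D-cT+c^2
\]
is nonconstant because $p$ is not conic. In particular $\lambda_2\ne c$, so the $\lambda_i$ are not polynomials. Now $\lambda_1$ has a single pole in $\F$, of order $d_1$, so $[\F:\C(\lambda_1)]=d_1$. The elements $1,x,\dots,x^{d_1-1}$ are linearly independent over $K_1$, their degrees in $x$ being distinct modulo $d_1$. Thus $\F$ and $K_1$ are linearly disjoint over $\C(\lambda_1)$.

We claim that $T_q,D_q$ do not both belong to $\C(\lambda_1)$. Suppose that they do. By \eqref{Main}, the $\sigma$-stable field $\C(\lambda_1)\cap\C(\lambda_2)$ contains every $h_n(\lambda_2)$, hence every $h_n(\lambda_1)$. Some $h_n$ is nonconstant. By L\"uroth's theorem this field equals $\C(f(\lambda_1))=\C(f(\lambda_2))$ for a nonconstant polynomial $f$, which we normalise by $f(c)=0$. So $f(\lambda_2)$ is a M\"obius function of $f(\lambda_1)$. The two places at infinity show that this function exchanges $0$ and $\infty$. Thus $f(\lambda_1)f(\lambda_2)$ is a nonzero constant. But it is divisible in $\C[x]$ by $(\lambda_1-c)(\lambda_2-c)$. This contradiction proves the claim.

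Since $\deg h_n(\lambda_2)\le0$, \eqref{Main} and (F4) show that $\rho_1$ permutes the $\mu_i$ of positive degree. If both had positive degree, $T_q$ and $D_q$ would lie in $\F\cap K_1=\C(\lambda_1)$. So, after relabelling, $\mu_1\in K_1$ and $\deg\mu_2\le0$.

By linear disjointness, $\mu_1$ has the same minimal polynomial over $\F$ and over $\C(\lambda_1)$. By the claim, this polynomial is not $w^2-T_qw+D_q$, so it is linear. Hence $\mu_1=g_0(\lambda_1)$ with $g_0$ rational. If $\sigma\mu_1=\mu_1$, then both $\mu_i$ are polynomials and $\mu_2$ is constant, again contradicting the claim. So $\mu_2=\sigma\mu_1=g_0(\lambda_2)$.

Finally, $\mu_1$ is integral over $\C[x]$ and is finite at the second place at infinity. Its only pole is thus the pole of $\lambda_1$, and $g_0$ is a polynomial. This completes the proof of Theorem \ref{Rigid}.
\end{proof}

\section{Back to the angle operator and to Kato's dual pair}
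We can now say exactly when the expansion \eqref{Exp} can be inverted.

\begin{cor}
Let $p$ be self-adjoint. Then $PQP\preceq p$ if and only if one of the following holds:
\begin{enumerate}
\item $T_p$ is constant and $\deg D_p=1$;
\item $\deg T_p=1$, $\deg D_p\le2$ and $p$ is not resonant.
\end{enumerate}
\end{cor}
\begin{proof}
The eigenvalues of $PQP$ are $x$ and $0$, so the condition is $V_p=\C[x]$. If $p$ is not conic, both $\lambda_i$ are nonconstant. In a chain \eqref{Chain} with one constant end, all the $g_j$ are then constant. So Theorem \ref{Rigid} excludes this case. For conic $p$, use the description of $V_p$ in the proof of Theorem \ref{Conic}.
\end{proof}

For example, the expansions for $P+Q$, $PQ+QP$ and $P+QPQ$ can be inverted, while the one for $PQP+QPQ$, where $(T_p,D_p)=(2x,x^2(1-x))$, cannot. More generally, let
\[
p=uP+vQ+\xi PQ+\bar\xi QP,\qquad u,v\in\mathbb R,\quad \xi\in\C\setminus\{0\}.
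\]
Then $T_p=u+v+(\xi+\bar\xi)x$ and $D_p=(1-x)(uv-|\xi|^2x)$. Hence $PQP\preceq p$ if and only if no power of $\xi$ is purely imaginary.

The odd moments of Kato's dual pair $P-Q$, ${\bf 1}-P-Q$ depend only on $\tau(P)$ and $\tau(Q)$ (\cite{DH}, Section 5). This is the tracial counterpart of the index formula in \cite{ASS}. The last corollary finds all polynomials with an identity of this kind.

\begin{cor}
Let $p$ be self-adjoint. There is a nonconstant $h\in\C[w]$ such that $\tau[h(p)]$ is a universal function of $\tau(P),\tau(Q)$ if and only if $T_p$ is constant or $p$ is resonant. In the resonant case, the polynomials $h$ with this property are the linear combinations of $1$ and of the $C_n(w-c;\alpha\kappa)$ with $n$ an odd multiple of $m$.
\end{cor}
\begin{proof}
By \eqref{Exp} and the two-dimensional examples, the property means that $L_ph$ is constant. For conic $p$ the result follows from the proof of Theorem \ref{Conic}. Let $p$ be non-conic, reduce to \eqref{Prim}, and let $h$ be nonconstant. If $e_1>e_2$, then $L_ph$ has positive degree. If $e_1=e_2$ and $L_ph$ were constant, $h(\lambda_1)$ would be fixed by $\rho_1$ and $\rho_2$, hence by $\gamma$. This contradicts (F1).
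\end{proof}

For instance, $p=(1+i)PQ+(1-i)QP$ is resonant with $m=2$, and the first of its identities is $\tau(p^2)=2\tau(p)$.

\end{document}
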